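# A short convergence proof for positively initialized multiplicative updates in Kullback–Leibler nonnegative tensor factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Zafeiriou and Petrou (2011) for Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence. For any probability tensor and any strictly positive feasible start, the normalized multiplicative updates make every rank-one component converge. The factors of each component with a nonzero limit also converge, and the limit has a factorization satisfying the Karush–Kuhn–Tucker (KKT) conditions. Simultaneous and sequential updates are treated together. The published argument has a gap: it infers convergence from the summability of the squared step lengths. We prove that the step lengths of the posterior distributions are themselves summable. Beyond calculus, only the area formula and Bézout's bound are used.

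**Keywords** Nonnegative Tensor Factorization · Kullback–Leibler divergence · Multiplicative updates · Expectation Maximization · Convergence of iterates

## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates a nonnegative matrix by a sum of $K$ nonnegative rank-one matrices, and NTF does the same for tensors. In Lee and Seung (2000), multiplicative update rules were shown never to increase the KL divergence between the data and the approximation. This gives convergence of the cost, but not of the factors.

In Finesso and Spreij (2006), a normalized form of these rules was derived from the alternating minimization of Csiszár and Tusnády (1984), and convergence of the iterates was stated as Theorem 6.1. In Zafeiriou and Petrou (2011), hereafter ZP, the statement was extended to tensors of any order as Theorem 2.1. Both proofs conclude that the iterates form a Cauchy sequence because their successive squared Hellinger distances are summable. This inference is invalid (see Sect. 4.4), and we know of no earlier complete proof. In Hien and Gillis (2021), convergence of the unmodified rules is described as not guaranteed. In Leplat (2026), convergence of the whole sequence is obtained for a related scheme whose entries are kept above a positive threshold.

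The usual way to prove convergence of a nonconvex descent method is to compare the gradient with the decrease of the cost and then invoke the inequality of Łojasiewicz (1963); see Absil et al. (2005) and Attouch et al. (2013). Recently, this method was carried to the boundary of the nonnegative orthant by passing to square-root coordinates. This was done for Bregman proximal methods in Chen et al. (2026), building on work of Chen and So, and for an entropic iteration on positive wiretap channels in Salek and Hayashi (2026). These are the closest complete arguments known to us. They concern other algorithms, and they rest on the Łojasiewicz inequality for subanalytic functions. We also use square roots, but replace that inequality by a direct volume count.

The contributions of this paper are the following.

- We prove the convergence theorem of ZP, under its standing assumption of a strictly positive start, from three lemmas that are proved in full. No result of ZP and no Łojasiewicz-type inequality is used.
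- The proof covers simultaneous and sequential normalized updates at once. It allows zeros in the data, limits on the boundary and components that vanish in the limit.
- The stationarity results of ZP follow in a few lines, and extend to limits with vanishing components.

Section 2 describes the algorithm and Sect. 3 states the theorems. Section 4 presents the lemmas and compares the argument with earlier ones, and Sect. 5 concludes. The proofs are collected in the Appendices. We write ZP(48) for Eq. 48 of ZP, and so on.

## 2 Nonnegative Tensor Factorization with the KL divergence

### 2.1 The model

Let $\mathcal P$ be a probability tensor of size $I_1\times\dots\times I_n$, indexed by $i=(i_1,\dots,i_n)$, and let $S=\{i:\mathcal P(i)>0\}$. A parameter $x=(a,q_1,\dots,q_n)$ has $n+1$ *blocks*: a vector $a\in\mathbb R_+^K$ and matrices $q_j\in\mathbb R_+^{I_j\times K}$. It is *feasible* if $a$ and every column of every $q_j$ sum to one. Put

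$$\mathcal Q(i,l)=a(l)\prod_{j=1}^n q_j(i_j,l),\qquad \mathcal O(i)=\sum_{l=1}^K\mathcal Q(i,l). \tag{1}$$

The cost is

$$F(x)=\sum_i\Big(\mathcal P(i)\log\frac{\mathcal P(i)}{\mathcal O(i)}-\mathcal P(i)+\mathcal O(i)\Big), \tag{2}$$

where logarithmic terms with a zero coefficient are omitted, here and below. Let $\Im$ be the compact set of tensors $\mathcal Q$ that arise from feasible parameters. The factor matrices of ZP are

$$\mathbf Q_1(k,l)=a(l)\,q_1(k,l),\qquad \mathbf Q_j=q_j\quad(j\ge2).$$

Let $x$ be feasible with $F(x)<\infty$. Its *posterior* is the probability tensor $\mathcal V$ given by $\mathcal V(i,l)=\mathcal P(i)\mathcal Q(i,l)/\mathcal O(i)$ for $i\in S$, and zero elsewhere. Define

$$\rho(l)=\sum_{i\in S}\frac{\mathcal P(i)}{\mathcal O(i)}\prod_{r}q_r(i_r,l),\qquad 
\rho_j(k,l)=\sum_{i\in S:\,i_j=k}\frac{\mathcal P(i)}{\mathcal O(i)}\prod_{r\ne j}q_r(i_r,l).$$

The marginals of the posterior are

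$$v(l)=\sum_i\mathcal V(i,l)=a(l)\rho(l),\qquad v_j(k,l)=\sum_{i:\,i_j=k}\mathcal V(i,l)=a(l)\,q_j(k,l)\,\rho_j(k,l). \tag{3}$$

The partial derivatives of (2) at $x$ are

$$\frac{\partial F}{\partial a(l)}=1-\rho(l),\qquad \frac{\partial F}{\partial q_j(k,l)}=a(l)\big(1-\rho_j(k,l)\big). \tag{4}$$

### 2.2 The update rules

The normalized multiplicative updates are

$$a(l)\leftarrow v(l)=a(l)\rho(l),\qquad q_j(k,l)\leftarrow\frac{v_j(k,l)}{v(l)}=q_j(k,l)\,\frac{\rho_j(k,l)}{\rho(l)}. \tag{5}$$

A *step* applies (5) to some of the blocks, with all right-hand sides evaluated at the current point. An *iteration* is a fixed list of $N$ steps in which every block is updated at least once. Three cases are of particular interest.

- A single step that updates all blocks is the alternating minimization ZP(57)–(59), ZP(75). This is the scheme that ZP identify with their rules ZP(48)–(49) and analyze in their proof.
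- The list $\{a,q_1\},\{q_2\},\dots,\{q_n\}$ updates $\mathbf Q_1,\dots,\mathbf Q_n$ in turn. This is the sequential order suggested by the time superscripts in ZP(48)–(49). For $n=2$ it is ZP(8)–(9).
- The list $\{a,q_1\},\{a,q_2\},\dots,\{a,q_n\}$ is the Lee–Seung algorithm, with the column sums of the factors collected in $a$.

The printed denominator of ZP(49) lacks a factor $\mathbf Q_1(i_1,l)$. Moreover, in ZP(49)–(50) the numerator and the denominator are evaluated at different points. Taken literally, those formulas do not preserve the constraints of the problem. We therefore read the denominator as the normalizing constant $v(l)$, as in ZP(59), and cover both orders of updating.

We always start from a feasible $x^{(0)}$ with strictly positive entries, and write $x^{(t)}$ for the parameter after $t$ iterations. Every step preserves feasibility, together with the property

$$\mathcal Q(i,l)>0\quad\text{for all } i\in S \text{ and all } l. \tag{6}$$

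Indeed, (6) makes $\mathcal V(i,l)$, $v(l)$ and $v_j(i_j,l)$ positive for $i\in S$. In particular, all steps are well defined.

## 3 Convergence properties

**Theorem 1** *Let $\mathcal P$ be any probability tensor, let $x^{(0)}$ be feasible and strictly positive, and let $x^{(t)}$ be generated by any iteration of Sect. 2.2. Then $\mathbf Q_1^{(t)}$ converges to a matrix $\mathbf Q_1^\infty$, and $\mathcal Q^{(t)}$ converges to a tensor $\mathcal Q^\infty\in\Im$. For $j\ge2$, the $l$th column of $\mathbf Q_j^{(t)}$ converges whenever $\sum_k\mathbf Q_1^\infty(k,l)>0$.*

The proof is in Appendix D. This is Theorem 2.1 of ZP. The last condition is printed there with $j$ in place of $1$, but Appendices 12 and 13 of ZP make explicit that the condition above is meant.

Call a component $l$ *surviving* if $\sum_k\mathbf Q_1^\infty(k,l)>0$. At least one component $m$ survives, since the entries of $\mathbf Q_1^\infty$ sum to one. For $j\ge2$, let $\mathbf Q_j^\infty$ have the limiting columns in the surviving positions, and copies of its $m$th column in all other positions. Then $(\mathbf Q_1^\infty,\dots,\mathbf Q_n^\infty)$ is a factorization of $\mathcal Q^\infty$.

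**Theorem 2** *Under the assumptions of Theorem 1, the point $(\mathbf Q_1^\infty,\dots,\mathbf Q_n^\infty)$ satisfies the KKT conditions*

$$\frac{\partial F}{\partial \mathbf Q_j(k,l)}\ge0,\qquad \mathbf Q_j(k,l)\,\frac{\partial F}{\partial \mathbf Q_j(k,l)}=0\qquad\text{for all } j,k,l. \tag{7}$$

The proof is in Appendix E. If a limit point of the algorithm has no zero column in $\mathbf Q_1$, then all components survive and that point is $(\mathbf Q_1^\infty,\dots,\mathbf Q_n^\infty)$. If it is interior, (7) says that the gradient vanishes. Thus Theorem 2 contains Theorem 2.2 and Corollary 2.1 of ZP.

Both theorems concern exact arithmetic. They do not exclude the numerical failures near the boundary discussed in Chi and Kolda (2012).

## 4 The three lemmas

Squares and square roots of arrays are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

### 4.1 The update gain controls the posterior

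**Lemma 1** *If one step of the algorithm takes $x$ to $x'$, with posteriors $\mathcal V$ and $\mathcal V'$, then*

$$\|\sqrt{\mathcal V'}-\sqrt{\mathcal V}\|^2\le F(x)-F(x').$$

The proof, in Appendix A, is the classical monotonicity argument for Expectation Maximization (Dempster et al. 1977). Put

$$\Delta_t=\big(F(x^{(t)})-F(x^{(t+1)})\big)^{1/2}.$$

By Lemma 1 and the Cauchy–Schwarz inequality, the $N$ steps from $x^{(t)}$ to $x^{(t+1)}$ satisfy

$$\sum_{\text{steps}}\|\sqrt{\mathcal V'}-\sqrt{\mathcal V}\|\le\sqrt N\,\Delta_t. \tag{8}$$

Clearly $\sum_t\Delta_t^2<\infty$. What is needed is $\sum_t\Delta_t<\infty$.

### 4.2 The update gain controls the gradient

The gradient of $F$ need not vanish at a limit on the boundary, so it cannot be bounded by a multiple of $\Delta_t$. The substitution $x=u^2$ removes this obstacle. Let $d$ be the number of entries of $x$, and define

$$G(u)=F(u^2)+\big(\|u\|^2-1-nK\big)^2$$

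on the open set $U=\{u\in\mathbb R^d:F(u^2)<\infty\}$. The second term only serves to bound the sublevel sets. It vanishes, together with its gradient, whenever $u^2$ is feasible. Hence the points $u_t=\sqrt{x^{(t)}}$ satisfy $G(u_t)-G(u_{t+1})=\Delta_t^2$.

We say that a smooth function on $U$ has a *rational gradient* if its partial derivatives are quotients of polynomials whose denominators have no zero in $U$.

**Lemma 2** *The function $G$ has compact sublevel sets and a rational gradient. There is a constant $C$ such that $\|\nabla G(u_{t+1})\|\le C\Delta_t$ for all $t$.*

The proof is in Appendix B.

### 4.3 Summability

The last lemma does not refer to the algorithm.

**Lemma 3** *Let $G$ be a function on an open set $U\subset\mathbb R^d$ with compact sublevel sets and a rational gradient. Let $u_t\in U$ and $\Delta_t\ge0$ satisfy, for some constant $C$ and all $t\ge 0$,*

$$G(u_t)-G(u_{t+1})=\Delta_t^2,\qquad \|\nabla G(u_{t+1})\|\le C\Delta_t.$$

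*Then $\sum_t\Delta_t<\infty$.*

The proof, in Appendix C, uses two textbook facts.

- **Area formula** (Evans and Gariepy 1992, Sect. 3.3). If $\Theta$ is a $C^1$ map from an open subset of $\mathbb R^p$ to $\mathbb R^p$, and $A$ is a Borel subset of its domain, then
$$\int_A|\det D\Theta|=\int_{\mathbb R^p}\#\{z\in A:\Theta(z)=y\}\,dy.$$
- **Bézout's bound** (Bochnak et al. 1998, Sect. 11.5). A system of $p$ real polynomial equations of degree at most $\delta$ in $p$ unknowns has at most $\delta^p$ real solutions at which its Jacobian determinant is nonzero.

### 4.4 Relationship with earlier proofs

The proof in ZP solves two partial minimization problems, proves two Pythagorean rules and derives an exact formula for the update gain. Lemma 1 is all that we need in place of this chain. ZP then pass from ZP(114), which says that the squared Hellinger distances are summable, to the Cauchy property. To see that this does not follow, consider the probability vectors

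$$(\cos^2\phi_t,\ \sin^2\phi_t),\qquad \phi_t=\frac\pi4+\frac\pi8\sin(\log t).$$

Their successive KL divergences and squared Hellinger distances are $O(t^{-2})$, yet they have no limit. Lemmas 2 and 3 supply the missing step and have no counterpart in ZP.

Lemma 3 also follows from the Łojasiewicz inequality by the usual telescoping argument, so we claim no novelty for its statement. The direct proof is what removes subanalytic geometry from the argument. It draws on two known ideas.

- The first is to follow the points where the gradient is smallest on each level set, and to bound the length of that curve by counting its intersections with hyperplanes. This is due to D'Acunto and Kurdyka (2006); see also Bolte et al. (2010).
- The second is to perturb a minimization problem by all small linear functions and apply the area formula to the minimizers. This comes from Alexandrov's maximum principle (Gilbarg and Trudinger 2001, Sect. 9.1). Here it spares us from constructing the curve and from any genericity argument.

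The sign argument in Appendix E is that of Finesso and Spreij (2006) and ZP.

## 5 Conclusions

From a strictly positive start, the rank-one components generated by the normalized KL multiplicative updates converge, and their limit has a KKT factorization. The square root of the update gain bounds both the motion of the posterior and the gradient in square-root coordinates. A volume count shows that these square roots are summable. Like ZP, we make no claim about the normalized columns of a component whose weight tends to zero.

## Appendix A: Proof of Lemma 1

For $i\in S$ we have $\mathcal O'/\mathcal O=(\mathcal Q'/\mathcal Q)(\mathcal V/\mathcal V')$, where all entries are positive by (6). Both parameters are feasible and $\sum_l\mathcal V(i,l)=\mathcal P(i)$, so

$$F(x)-F(x')=\sum_{i,l}\mathcal V\log\frac{\mathcal O'}{\mathcal O}=\sum_{i,l}\mathcal V\log\frac{\mathcal Q'}{\mathcal Q}+\sum_{i,l}\mathcal V\log\frac{\mathcal V}{\mathcal V'}.$$

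By (1), the first sum on the right equals

$$\sum_l v\log\frac{a'}{a}+\sum_{j}\sum_{k,l}v_j\log\frac{q_j'}{q_j}.$$

A block that is not updated contributes zero. An updated block has $v=a'$ or $v_j=v\,q_j'$, so it contributes a nonnegative combination of KL divergences between probability vectors. Hence the first sum is nonnegative. Since $\log y\ge2(1-y^{-1/2})$, the second sum is at least $2-2\sum\sqrt{\mathcal V\mathcal V'}=\|\sqrt{\mathcal V'}-\sqrt{\mathcal V}\|^2$. ∎

## Appendix B: Proof of Lemma 2

The function $G$ is a polynomial minus $\sum_{i\in S}\mathcal P(i)\log\mathcal O(i)$, and each of these $\mathcal O(i)$ is a polynomial in $u$ that is positive on $U$. So the gradient is rational.

Every summand of (2) is nonnegative, and for $i\in S$ it tends to infinity as $\mathcal O(i)\to0$. On a sublevel set of $G$, therefore, $u$ is bounded and the $\mathcal O(i)$ with $i\in S$ are bounded away from zero. Such a set is compact.

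Since $F$ does not increase, there is an $M$ with $\mathcal P(i)/\mathcal O(i)\le M$ on $S$ throughout the algorithm. The columns of the $q_j$ sum to one, so also $\rho\le M$ and $\rho_j\le M$.

Evaluate all quantities at $x^{(t+1)}$, and suppress the arguments $k,l$. By (3), (4) and $a\le1$, the absolute values of the entries of $\nabla G(u_{t+1})$ are

$$\begin{aligned}
2\sqrt a\,|1-\rho|&\le2(1+\sqrt M)\,\big|\sqrt a-\sqrt v\big|,\\
2a\sqrt{q_j}\,|1-\rho_j|&\le2(1+\sqrt M)\,\big|\sqrt{aq_j}-\sqrt{v_j}\big|.
\end{aligned} \tag{9}$$

Put $\eta=\sqrt N\Delta_t$. The square root of an entry of a marginal is the norm of a subarray of $\sqrt{\mathcal V}$. By (8), it differs by at most $\eta$ between any two posteriors met from $x^{(t)}$ to $x^{(t+1)}$ inclusive. Every block was updated during this iteration, so $a=v'$ and $q_j=v_j''/v''$, where the primes denote marginals of two of these posteriors. Hence

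$$\big|\sqrt a-\sqrt v\big|\le\eta,\qquad 
\big|\sqrt{aq_j}-\sqrt{v_j}\big|\le\sqrt{q_j}\,\big|\sqrt{v'}-\sqrt{v''}\big|+\Big|\sqrt{v_j''}-\sqrt{v_j}\Big|\le2\eta.$$

Substituting in (9) gives the bound with $C=4(1+\sqrt M)\sqrt{Nd}$. ∎

## Appendix C: Proof of Lemma 3

The function $G$ is bounded below, so $\Delta_t\to0$. Put $C_1=C^2+2$. After discarding finitely many terms, we may assume that $C_1\Delta_t^2<3/4$ for all $t$. In particular, $\Delta_t<1$. The compact set $Z=\{G\le G(u_0)+1\}$ lies in a ball of some radius $R\ge1$ about the origin.

For $z=(u,w)\in U\times\mathbb R$, define

$$g(z)=G(u)-w^3\in\mathbb R,\qquad \Phi(z)=\nabla\big(\|\nabla G\|^2\big)(u)+w\,\nabla G(u)\in\mathbb R^d.$$

Fix a finite set $T$ of indices with $\Delta_t>0$. Choose $\varepsilon>0$ such that $2R\varepsilon\le\Delta_t^2$ for all $t\in T$, and let $B\subset\mathbb R^d$ be the ball of radius $\varepsilon$ about the origin. The open intervals $J_t=(G(u_{t+1}),G(u_t))$ are disjoint and have lengths $\Delta_t^2$. With $C_2=\sqrt{12C_1}$, define the disjoint Borel sets

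$$A_t=\{z\in Z\times[-1,1]:\ g(z)\in J_t,\ \ \Phi(z)\in B,\ \ \|\nabla g(z)\|\le C_2\Delta_t\},\qquad t\in T.$$

**Step 1: the map $(g,\Phi)$ sends $A_t$ onto $J_t\times B$.** Given $s\in J_t$ and $c\in B$, let $u$ minimize over $Z$ the $C^1$ function

$$\|\nabla G(u)\|^2+\tfrac34|G(u)-s|^{4/3}-c\cdot u. \tag{10}$$

Let $w$ be the real cube root of $G(u)-s$, and put $z=(u,w)$. Then $g(z)=s$. Comparing the values of (10) at $u$ and at $u_{t+1}$ gives

$$\|\nabla G(u)\|^2+\tfrac34w^4\le C^2\Delta_t^2+\tfrac34\Delta_t^{8/3}+2R\varepsilon\le C_1\Delta_t^2<\tfrac34. \tag{11}$$

Thus $|w|<1$, so $G(u)<G(u_0)+1$ and $u$ is interior to $Z$. The gradient of (10) therefore vanishes at $u$, which is the equation $\Phi(z)=c$. Finally, (11) gives $\|\nabla g(z)\|^2=\|\nabla G(u)\|^2+9w^4\le12C_1\Delta_t^2$. Hence $z\in A_t$.

**Step 2: a lower bound on volumes.** Let $\Theta_b(z)=(z_b,\Phi(z))$ for $b=1,\dots,d+1$. A determinant is linear in its first row, so

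$$\det D(g,\Phi)=\sum_b\frac{\partial g}{\partial z_b}\,\det D\Theta_b.$$

By Step 1 and the area formula,

$$\Delta_t^2\operatorname{vol}(B)\le\int_{A_t}|\det D(g,\Phi)|\le C_2\Delta_t\sum_b\int_{A_t}|\det D\Theta_b|.$$

Divide by $\Delta_t$ and sum over $T$. With $A=\bigcup_{t\in T}A_t$, this yields

$$\operatorname{vol}(B)\sum_{t\in T}\Delta_t\le C_2\sum_b\int_A|\det D\Theta_b|. \tag{12}$$

**Step 3: an upper bound on volumes.** The map $\Theta_b$ is rational. Clearing denominators turns $\Theta_b(z)=y$ into a polynomial system whose degrees are bounded independently of $y$. At a solution in $U\times\mathbb R$, this only multiplies the rows of the Jacobian by nonzero numbers. By Bézout's bound, each $y$ has at most $\beta$ preimages with $\det D\Theta_b\ne0$, where $\beta$ depends only on $G$.

Moreover, $\Theta_b(A)\subset[-R,R]\times B$. The area formula, applied to $A\cap\{\det D\Theta_b\ne0\}$, gives

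$$\int_A|\det D\Theta_b|\le 2R\beta\operatorname{vol}(B).$$

Inserting this in (12) and cancelling $\operatorname{vol}(B)$, we obtain

$$\sum_{t\in T}\Delta_t\le2R\beta C_2(d+1).$$

The right-hand side does not depend on $T$. ∎

## Appendix D: Proof of Theorem 1

Here and in Appendix E, limits are taken along all steps, including those inside an iteration.

Lemmas 2 and 3 give $\sum_t\Delta_t<\infty$. By (8), the arrays $\sqrt{\mathcal V}$ form a Cauchy sequence. Hence the marginals converge, say $v\to v^\infty$ and $v_j\to v_j^\infty$.

After the first iteration, each block holds a value computed by (5) from a posterior of the current or the previous iteration. Therefore $a(l)\to v^\infty(l)$ for every $l$. There are two cases.

- If $v^\infty(l)>0$, then $q_j(k,l)\to v_j^\infty(k,l)/v^\infty(l)$ for all $j$ and $k$. So all $\mathbf Q_j(k,l)$ and $\mathcal Q(i,l)$ converge.
- If $v^\infty(l)=0$, then $\mathbf Q_1(k,l)$ and $\mathcal Q(i,l)$ tend to zero, since both lie in $[0,a(l)]$.

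Finally, $\sum_k\mathbf Q_1^\infty(k,l)=v^\infty(l)$, and $\mathcal Q^\infty\in\Im$ because $\Im$ is closed. ∎

## Appendix E: Proof of Theorem 2

Let $l$ be a surviving component. Its parameters converge by Appendix D. The tensor $\mathcal O$ also converges, and it stays away from zero on $S$. So $\rho(l)$ and $\rho_j(k,l)$ converge to their values at the limit. Passing to the limit in (5) gives first $\rho^\infty(l)=1$, and then

$$q_j^\infty(k,l)\big(1-\rho_j^\infty(k,l)\big)=0. \tag{13}$$

Suppose that $\rho_j^\infty(k,l)>1$. Then some $i\in S$ has $i_j=k$, so $q_j(k,l)$ is positive at every step by (6). Every sufficiently late update of $q_j$ multiplies this entry by a factor exceeding a fixed constant greater than one. This contradicts $q_j(k,l)\le1$. Hence

$$\rho_j^\infty(k,l)\le1. \tag{14}$$

If $l$ does not survive, give it the weight $a^\infty(l)=0$ and the columns $q_j^\infty(\cdot,l)=q_j^\infty(\cdot,m)$ for all $j$. This produces the point defined in Sect. 3. Then $\rho_j^\infty(\cdot,l)=\rho_j^\infty(\cdot,m)$, so (13) and (14) hold for this $l$ too.

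In the variables $\mathbf Q_1,\dots,\mathbf Q_n$, the derivatives of (2) at a feasible point are

$$\frac{\partial F}{\partial\mathbf Q_1(k,l)}=1-\rho_1(k,l),\qquad \frac{\partial F}{\partial\mathbf Q_j(k,l)}=a(l)\big(1-\rho_j(k,l)\big)\quad(j\ge2).$$

Thus (13) and (14) give (7). ∎
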